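\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}{\tilde s}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\UB}{\mathcal{UB}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Posterior Contraction for Sparse\\
Kolmogorov--Arnold Networks in Anisotropic Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh, Lee, Lin and Lee showed that Kolmogorov--Arnold networks (KANs) of fixed
depth with a spike-and-slab prior have a near-minimax posterior contraction
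rate over anisotropic Besov spaces. We give a short proof of their theorem.
Its only external inputs are Whitney's inequality on a cube and textbook
identities for B-splines. We approximate the regression function by local
polynomials and use B-splines only to glue them together, so no spline
characterization of Besov spaces is needed. The approximant consists of
rescaled copies of finitely many fixed functions, and a closure property of
KANs replaces the explicit construction of their networks. The posterior is
then bounded directly by Markov's inequality. The proof permits a smaller
depth, a lower spline degree and arbitrary constants in the sparsity and weight
bounds. It also covers the Bernoulli and adaptive priors.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network \citep{liu} carries a trainable spline on each
edge and adds the incoming values at each node. A natural statistical test for
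such a model is regression over an anisotropic Besov space, whose members may be
rough in some directions or regions and smooth in others. The minimax rate there
is $n^{-\ts/(2\ts+1)}$, where $1/\ts$ is the sum of the reciprocals of the
directional smoothness indices.

For ReLU networks, \citet{sn} attain this rate up to logarithms by least
squares, and \citet{lee} do so with sparse priors; see \citet{yf} for more
recent approximation bounds. \citet{kkf} study the approximation of isotropic
Besov functions by residual KANs. The result that concerns us is due to
\citet[Theorem~3.2]{oh}: with a spike-and-slab prior on a KAN of fixed depth,
the posterior contracts at the rate $n^{-\ts/(2\ts+1)}(\log n)^{1/2}$.

Their proof, the only one we know, passes through eleven auxiliary statements
and imports two substantial theorems. One is the sparse spline approximation
theorem of \citet[Lemma~2]{sn}, which rests on a description of anisotropic
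Besov norms by B-spline coefficients. The other is the general contraction
theorem based on tests \citep{ggv}, which has to be supplemented by comparisons
between Hellinger, Kullback--Leibler and $L^2$ distances. We use neither.

The proof is simplified in three places. First, we do not approximate by
splines. We take the best polynomial on the support of each B-spline and average
these polynomials with the B-splines as weights. The coefficient bounds then
follow from Whitney's inequality, without quasi-interpolants, dual functionals
or stability of the spline basis. Second, the approximant involves only finitely
many shapes, so it is enough to know that each shape is computed by \emph{some}
finite network of the right depth. A linear-span argument shows this. It
replaces the explicit product network, the bounds on its weights and the
tracking of the range of each layer. Third, rounding the weights so that the
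function moves by at most $1/n$ changes the likelihood by a bounded factor.
Contraction therefore reduces to a union bound over finitely many likelihood
ratios.

The tools themselves are known. Gluing polynomials is the partition of unity
method \citep{mb}. Its multilevel form appears in \citet{ddp} and in
\citet{dor}, who relate it to Triebel's quarkonial decompositions. Our rule for
selecting coefficients is that of \citet{dung}, also used by \citet{sn}.
Multiplication by squaring is standard \citep{yarotsky} and is applied to KANs
by \citet{kkf} and \citet{oh}. Bounding a posterior through likelihood ratios
follows \citet{sw}, and the perturbation bound for the weights is analogous to
one of \citet{sh}. From \citet{oh} we keep the layout of parallel blocks behind
an affine layer and the elementary estimates for the prior.

\section{Model assumptions and setup}

\paragraph{Notation.}
Let $\Omega=[0,1]^d$. Norms of functions are taken on $\Omega$, and
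$\|f\|_\infty=\sup_\Omega|f|$. Let $\UB$ be the set of measurable $f$ with
$\|f\|_\infty\le1$. For a vector, $\|\cdot\|_p$ is the $\ell^p$ (quasi-)norm and
$\|\cdot\|_0$ counts the nonzero entries. Constants, including those implicit in
$\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed quantities of the
model and prior, but never on $n$, $N$ or the indices $K,k,j$ below.

\paragraph{Regression model.}
The data $\cD_n$ are $n$ independent pairs with $X_i\sim P_X$ and
$Y_i=f_0(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma_0^2)$ is
independent of $X_i$.

\subsection{Kolmogorov--Arnold networks}

A KAN of depth $L$ and width $D$ has $L+1$ rows of nodes, of sizes
$d,D,\dots,D,1$, with a full layer of edges between consecutive rows. The first
row holds the input. Every other node takes the value $\sum_j\phi_j(u_j)$, where
the $u_j$ are the values in the preceding row. Each edge function $\phi_j$ is a
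linear combination of $\operatorname{SiLU}(u)=u/(1+e^{-u})$ and the B-splines of
degree $m$ assigned to its layer.

The first layer uses fixed equally spaced knots $\xi_{-m}<\dots<\xi_{G_0+m}$
with $[0,1]\subset[\xi_0,\xi_{G_0}]$. The other layers use the multiples of
$1/2$ in $[-H,H]$, where $H$ is an integer. This is the grid $G=4H-2m$ of
\citet{oh}. If $\psi$ is the cardinal B-spline of degree $m$, with support
$[0,m+1]$, then the B-splines of these layers are
\begin{equation}\label{eq:basis}
  u\mapsto\psi(2u-l),\qquad l=-2H,\dots,2H-m-1 .
\end{equation}
We write $\theta\in\R^T$ for the vector of all coefficients, called weights, and
$f_\theta$ for the output. The clipped output is
$g_\theta=\max\{-1,\min\{1,f_\theta\}\}$.

\subsection{Anisotropic Besov spaces}

For $s\in(0,\infty)^d$ put $\ts=(\sum_i1/s_i)^{-1}$, $\underline s=\min_is_i$,
$\overline s=\max_is_i$ and $r=\lfloor\overline s\rfloor+1$. Let
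$\Delta_h^rf(x)=\sum_{l=0}^r(-1)^{r-l}\binom rl f(x+lh)$ if $x,x+rh\in\Omega$,
and $\Delta_h^rf(x)=0$ otherwise. For $0<p,q\le\infty$ and $t>0$, define
\[
  w_p(f,t)=\sup_{|h_i|\le t^{1/s_i}\ \forall i}\|\Delta_h^rf\|_{L^p},
  \qquad
  \|f\|_{\mathcal B^s_{p,q}}
  =\|f\|_{L^p}+\bigl\|\bigl(2^kw_p(f,2^{-k})\bigr)_{k\ge0}\bigr\|_q .
\]

\section{Main results}

\paragraph{Assumptions.}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3.2em]
\item $f_0\in\UB$, $\|f_0\|_{\mathcal B^s_{p,q}}\le1$ and
$\ts>\omega:=(1/p-1/2)_+$. The likelihood is that of
$Y_i\mid X_i\sim N(g_\theta(X_i),\sigma^2)$.
\item $P_X$ has a bounded density on $\Omega$.
\item $0<\underline\sigma<\sigma_0<\overline\sigma<\infty$.
\item $m\ge2$ and $\overline s<m+1$.
\end{enumerate}

\paragraph{Proof strategy.}
The building blocks are the finitely many functions
\begin{equation}\label{eq:shapes}
  \Psi_a(z)=\prod_{i=1}^d\psi(z_i)\,z_i^{a_i},
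  \qquad a\in\Z_{\ge0}^d,\quad a_1+\dots+a_d<r .
\end{equation}
Lemma~\ref{lem:shapes} shows that each is computed by a finite network, and
Lemma~\ref{lem:expansion} expands $f_0$ in their dilates and translates. Keeping
$O(N)$ terms gives a KAN with error $O(N^{-\ts})$ (Lemma~\ref{lem:approx}). By
Lemma~\ref{lem:lipschitz}, the weights matter only up to a precision polynomial
in $1/n$. At that precision there are $e^{O(N\log n)}$ relevant networks, and
the approximating one has prior mass $e^{-O(N\log n)}$.
Lemma~\ref{lem:contraction} turns these two facts into the rate.

\subsection{Spike-and-slab prior}

Put $\kappa=2\omega/(\ts-\omega)$. Fix any $B_0,S_0>0$, and any integer $L$ and
real $\beta$ with
\begin{equation}\label{eq:Lbeta}
  L\ge3+\lceil\log_2d\rceil,\qquad \beta\ge(1+\kappa)\,\ts/\underline s .
\end{equation}
The architecture of size $N$ has depth $L$ and
\begin{equation}\label{eq:arch}
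  D=2dN,\qquad B^\star=B_0N^\beta,\qquad H=\lceil2B^\star\rceil,\qquad
  S=\lceil S_0N\rceil .
\end{equation}
For large $N$ we have $S\le D^2\le T\lesssim N^{2+\beta}$. A subscript $n$ on
these quantities means that $N=N_n:=\lceil n^{1/(2\ts+1)}\rceil$.

The prior selects $S_n$ of the $T_n$ weights uniformly at random, draws these
active weights independently from a slab density $\tilde\pi_n$, and sets the
rest to zero. The variance $\sigma^2$ is independent of $\theta$. For some
positive constants $c_1,c_2,c_3,c_\sigma,\alpha$, we assume:
\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=3.2em]
\item For large $n$, $\tilde\pi_n(u)\ge n^{-c_1}$ whenever $|u|\le B_n^\star+1$.
\item For some $\tau_n\lesssim B_n^\star$ and all $t>0$,
$\int_{|u|>t}\tilde\pi_n(u)\,du\le c_2\exp\{-c_3(t/\tau_n)^\alpha\}$.
\item The prior density of $\sigma^2$ is at least $c_\sigma$ on
$[\underline\sigma^2,\overline\sigma^2]$ and vanishes elsewhere.
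\end{enumerate}

\begin{theorem}[Spike-and-slab prior]\label{thm:main}
Assume (A1)--(A4) and (B1)--(B3), and let
$\epsilon_n=n^{-\ts/(2\ts+1)}(\log n)^{1/2}$. There is a constant $M$ such that
\begin{equation}\label{eq:main}
  \Pi\bigl(\|g_\theta-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|>M\epsilon_n
  \bigm|\cD_n\bigr)\to0
\end{equation}
in probability under $(f_0,\sigma_0)$. In particular, \eqref{eq:main} holds with
any sequence $M_n\to\infty$ in place of $M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Theorem~3.2 of \citet{oh} is the special case $L=3+2\lceil\log_2d\rceil$,
$\beta=(1+\kappa)\max\{(1/p-\ts)_+,\ts/\underline s\}$ and
$\overline s<\min\{m,m-1+1/p\}$, with $B_0$ and $S_0$ the constants produced by
their construction.
\end{remark}

\subsection{Bernoulli and adaptive priors}

\begin{theorem}[Bernoulli and adaptive priors]\label{thm:variants}
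Theorem~\ref{thm:main} remains true after either of the following changes to the
prior.
\begin{enumerate}[label=(\roman*)]
\item The weights are active independently with probability $\rho_n$, where
$1\lesssim T_n\rho_n\le S_nn^{-c}$ for some $c>0$ and all large $n$.
\item The size $N$ is random, with $\Pi(N)\propto e^{-\mu N\log N}$ for some
$\mu>0$. Given $N$, the spike-and-slab prior is placed on \eqref{eq:arch}, with
constants for which it is defined for every $N$. Its slab satisfies (B1)--(B2)
with $(N,B_0N^\beta)$ in place of $(n,B_n^\star)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:variants}.
\end{proof}

The prior in (ii) adapts to all $(s,p,q)$ permitted by (A1), (A4) and
\eqref{eq:Lbeta}. The two parts contain Theorems~3.6 and~3.8 of \citet{oh}.

\section{Conclusion and discussion}

The contraction theorem needs little from B-splines. They form a refinable
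partition of unity, which gives the expansion of $f_0$, and they reproduce
polynomials, which lets the network multiply. Because these roles are separate,
the spline degree need not limit the smoothness: at a larger fixed depth,
quadratic edges serve for any given $s$ (Remark~\ref{rem:degree}). We have not
treated the extension to compositional classes in \citet{oh}.

\appendix

\section{Preliminaries}

\paragraph{B-splines.}
We use the following facts \citep{deboor,chui}. The function $\psi$ is
Lipschitz, positive on $(0,m+1)$ and zero elsewhere, and
\begin{equation}\label{eq:psi}
  \sum_{l\in\Z}\psi(u-l)=1,\qquad
  \psi(u)=\sum_{l=0}^{m+1}2^{-m}\binom{m+1}{l}\psi(2u-l).
\end{equation}
The B-splines with knots $\xi_{-m}<\dots<\xi_{G+m}$ reproduce every polynomial
of degree at most $m$ on $[\xi_0,\xi_G]$.

\paragraph{Whitney's inequality.}
Let $0<p<\infty$, let $Q\subset\Omega$ be an axis-parallel box of volume
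$|Q|>0$, and let $f\in L^p(\Omega)$. With $P$ ranging over the polynomials of
total degree less than $r$,
\begin{equation}\label{eq:whitney}
  \min_P\int_Q|f-P|^p\le\frac{C(d,r,p)}{|Q|}
  \iint_{x,\,x+rh\in Q}|\Delta_h^rf(x)|^p\,dx\,dh .
\end{equation}
For cubes this is Whitney's inequality with the averaged modulus of smoothness;
see \citet[Section~2]{ds} or \citet[Section~12.1]{bdps}. Rescaling the
coordinates multiplies both sides by the same factor, so it holds for boxes.

\paragraph{Anisotropic grids.}
For $k\ge0$ let $b_{k,i}=2^{\lfloor k\ts/s_i\rfloor}$. Since $\sum_i\ts/s_i=1$,
we have $\prod_ib_{k,i}\asymp2^k$ and $b_{k+1,i}/b_{k,i}\in\{1,2\}$. For
$j\in\Z^d$ put
\[
  z_{k,j}(x)=(b_{k,i}x_i-j_i)_{i=1}^d,\qquad
  M_{k,j}=\Psi_0\circ z_{k,j},\qquad
  Q_{k,j}=\Omega\cap\supp M_{k,j}.
\]
The $M_{k,j}$ that do not vanish identically on $\Omega$ are those with
$j\in J_k=\prod_i\{-m,\dots,b_{k,i}-1\}$, and sums over $j$ run over this set.
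There are $O(2^k)$ of them, and they form a nonnegative partition of unity on
$\Omega$. For $j\in J_k$, the set $z_{k,j}(Q_{k,j})$ is one of the finitely many
nondegenerate boxes in $[0,m+1]^d$ with integer vertices, so
$|Q_{k,j}|\asymp2^{-k}$. For each $k$, a point lies in at most $(m+2)^d$ of the
$Q_{k,j}$.

\section{Auxiliary results}

\subsection{Exact representations}

Let $\cS$ be the space of finite linear combinations of the functions
$u\mapsto\psi(2u-l)$, $l\in\Z$. On any bounded interval, every polynomial of
degree at most $m$ agrees with some member of $\cS$.

\begin{lemma}\label{lem:shapes}
Under (A4) and \eqref{eq:Lbeta}, each function $y\mapsto\Psi_a(2y)$ is computed
on all of $\R^d$ by a finite network of depth $L-1$ with edges in $\cS$.
\end{lemma}

\begin{proof}
Define vector spaces of bounded functions on $\R^d$ by
\[
  V_1=\operatorname{span}\{y\mapsto\phi(y_i):\phi\in\cS,\ i\le d\},\qquad
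  V_{\ell+1}=\operatorname{span}\{\phi\circ u:\phi\in\cS,\ u\in V_\ell\}.
\]
Every member of $V_\ell$ is the output of a finite network of depth $\ell$ with
edges in $\cS$. If $u\in V_\ell$, then $u,u^2\in V_{\ell+1}$, because $u$ is
bounded and $m\ge2$. As $4uv=(u+v)^2-(u-v)^2$, the product of two members of
$V_\ell$ lies in $V_{\ell+1}$. Hence any product of at most $2^\ell$ members of
$V_1$ lies in $V_{\ell+1}$.

Since $a_i\le r-1\le m$, some $\phi_i\in\cS$ equals $(2t)^{a_i}$ for
$t\in[0,(m+1)/2]$. Then $\Psi_a(2y)=\prod_i\psi(2y_i)\phi_i(y_i)$ is a product
of $2d\le2^{L-2}$ members of $V_1$.
\end{proof}

\begin{remark}\label{rem:degree}
The condition $\overline s<m+1$ is used nowhere else. Splitting the monomial
into linear factors writes $\Psi_a(2y)$ as a product of at most
$d+\lfloor\overline s\rfloor$ members of $V_1$. So the condition can be omitted
from both theorems if also $2^{L-2}\ge d+\lfloor\overline s\rfloor$.
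\end{remark}

\subsection{Approximation theorem}

If (A1) holds for some $p>2$, then it holds for $p=2$, and $\omega=\kappa=0$ in
both cases. We therefore assume $p\le2$, so that $\omega=1/p-1/2$.

\begin{lemma}[Expansion]\label{lem:expansion}
Under (A1) there are arrays $\lambda_k=(\lambda_{k,j,a})_{j,a}$, with $j\in J_k$
and $a$ as in \eqref{eq:shapes}, such that
\[
  f_0=\sum_{k\ge0}\sum_{j,a}\lambda_{k,j,a}\,\Psi_a\circ z_{k,j}
  \ \text{ in }L^p,\qquad
  \|\lambda_k\|_\infty\lesssim1,\qquad
  \|\lambda_k\|_p\lesssim2^{k(1/p-\ts)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Local polynomials.}
Let $P_{k,j}$ minimize $e_{k,j}=\int_{Q_{k,j}}|f_0-P_{k,j}|^p$ among the
polynomials of degree less than $r$. Comparison with the zero polynomial gives
$e_{k,j}\le|Q_{k,j}|\lesssim2^{-k}$.

We have $w_p(f_0,t)\le2^rt$ for all $t>0$. For $t\le1$ this follows from the
Besov bound and monotonicity in $t$, and for $t>1$ from $|f_0|\le1$. If
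$x,x+rh\in Q_{k,j}$, then $|h_i|\le(m+1)/b_{k,i}\le t^{1/s_i}$ with
$t=(2m+2)^{\overline s}2^{-k\ts}$. Summing \eqref{eq:whitney} over the boxes,
which have bounded overlap, gives
\begin{equation}\label{eq:local}
  \sum_je_{k,j}
  \lesssim2^k\int_{|h_i|\le(m+1)/b_{k,i}\ \forall i}\|\Delta_h^rf_0\|_{L^p}^p\,dh
  \lesssim2^{-k\ts p}.
\end{equation}

\emph{Step 2: Gluing.}
Put $F_k=\sum_jM_{k,j}P_{k,j}$. At each $x\in\Omega$, the error $f_0-F_k$ is a
convex combination of the errors $f_0-P_{k,j}$ with $x\in Q_{k,j}$, so its
modulus is at most the largest of theirs. Thus
$\|f_0-F_k\|_{L^p}^p\le\sum_je_{k,j}\to0$.

\emph{Step 3: Telescoping.}
Let $k\ge1$. Apply the second identity of \eqref{eq:psi} in each coordinate with
$b_{k,i}=2b_{k-1,i}$. This gives $M_{k-1,j'}=\sum_j\nu_{j,j'}M_{k,j}$ on
$\Omega$, where the matrix $\nu$ is nonnegative and has at most $(m+2)^d$
nonzero entries in each row and column. If $j\in J_k$ and $\nu_{j,j'}>0$, then
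$\supp M_{k,j}\subset\supp M_{k-1,j'}$, so $j'\in J_{k-1}$ and
$Q_{k,j}\subset Q_{k-1,j'}$. Moreover $\sum_{j'}\nu_{j,j'}=1$, because the
coefficients in \eqref{eq:psi} with $l$ even sum to $1$, as do those with $l$
odd. Therefore
\[
  F_k-F_{k-1}=\sum_jM_{k,j}U_{k,j},\qquad
  U_{k,j}=\sum_{j'}\nu_{j,j'}(P_{k,j}-P_{k-1,j'}).
\]
Set $U_{0,j}=P_{0,j}$, and write each polynomial $U_{k,j}$ in local coordinates
as $\sum_a\lambda_{k,j,a}z_{k,j}^a$. Since
$M_{k,j}z_{k,j}^a=\Psi_a\circ z_{k,j}$, the stated series has partial sums
$F_k$, and it converges to $f_0$.

All quasi-norms on a finite-dimensional space are equivalent, and only finitely
many boxes $z_{k,j}(Q_{k,j})$ occur. So for $k\ge1$,
\[
  \sum_a|\lambda_{k,j,a}|^p\lesssim2^k\int_{Q_{k,j}}|U_{k,j}|^p
  \lesssim2^k\sum_{j':\,\nu_{j,j'}>0}(e_{k,j}+e_{k-1,j'}).
\]
By Step~1 the right side is $O(1)$, and by \eqref{eq:local} its sum over $j$ is
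$O(2^{k(1-\ts p)})$. At level $0$ there are $O(1)$ coefficients, and they are
bounded because $\int_{Q_{0,j}}|P_{0,j}|^p\lesssim1+e_{0,j}\lesssim1$.
\end{proof}

\begin{lemma}[Approximation by a sparse KAN]\label{lem:approx}
Assume (A1), (A4) and \eqref{eq:Lbeta}. For all large $N$, the architecture
\eqref{eq:arch} has a weight vector $\theta^\star$ with
\[
  \|\theta^\star\|_0\le S,\qquad\|\theta^\star\|_\infty\le B^\star,\qquad
  \|f_{\theta^\star}-f_0\|_{L^2}\lesssim N^{-\ts}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Selecting terms.}
Fix an integer $K\ge0$. In Lemma~\ref{lem:expansion}, keep all terms of level
$k\le K$. At level $k>K$ keep the $n_k$ terms with the largest
$|\lambda_{k,j,a}|$ (all terms, if there are fewer), where
\[
  n_k=\lfloor2^{K-(k-K)/\kappa}\rfloor\ \text{ if }p<2,\qquad
  n_k=0\ \text{ if }p=2 .
\]
The sum $f^\star$ of the kept terms has $O(2^K)$ summands, all of level at most
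$(1+\kappa)K$.

Let $\lambda_k'$ be the array discarded at level $k>K$. Its entries are at most
$(n_k+1)^{-1/p}\|\lambda_k\|_p$ in modulus, so
$\|\lambda_k'\|_2\le\|\lambda_k'\|_\infty^{1-p/2}\|\lambda_k\|_p^{p/2}
\le(n_k+1)^{-\omega}\|\lambda_k\|_p$. On $\Omega$, the functions
$\Psi_a\circ z_{k,j}$ are uniformly bounded and supported in boxes of volume
$O(2^{-k})$ with bounded overlap. The discarded part of level $k$ therefore has
$L^2$ norm
\[
  \lesssim2^{-k/2}\|\lambda_k'\|_2
  \lesssim(n_k+1)^{-\omega}2^{-k(\ts-\omega)}
  \le2^{-K\ts}\,2^{-(k-K)(\ts-\omega)/2},
\]
where for $p<2$ we used $\omega/\kappa=(\ts-\omega)/2$. So the discarded series
converges in $L^2$, necessarily to its $L^p$ limit $f_0-f^\star$, and
$\|f_0-f^\star\|_{L^2}\lesssim2^{-K\ts}$.

\emph{Step 2: Assembling the network.}
For each kept term, let the first layer compute the $d$ coordinates of
$y=z_{k,j}(x)/2$. Its B-splines reproduce $1$ and $u$ on $[0,1]$ with fixed
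coefficients, and $|j_i|\le m+b_{k,i}$. So this takes $O(1)$ weights of size
$O(\max_ib_{k,i})$, and
$b_{k,i}\le2^{(1+\kappa)K\ts/\underline s}\le2^{K\beta}$. Feed $y$ into a copy
of the network of Lemma~\ref{lem:shapes} for $\Psi_a$, with its last layer
multiplied by $\lambda_{k,j,a}=O(1)$. Place these blocks side by side, merge
their output nodes, and set all other weights to zero. The result has depth $L$
and equals $f^\star$ on $\Omega$.

Only finitely many networks from Lemma~\ref{lem:shapes} occur, and they do not
depend on $N$ or $K$. As $H\to\infty$, all their B-splines belong to
\eqref{eq:basis} once $N$ is large. For a constant $C$, the width and the number
of nonzero weights are at most $C2^K$, and all weights are at most $C2^{K\beta}$
in modulus. Fix $c>0$ with $Cc\le\min\{2d,S_0\}$ and $Cc^\beta\le B_0$, and
choose $K$ with $cN/2<2^K\le cN$.
\end{proof}

\subsection{Dependence on the weights}

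\begin{lemma}\label{lem:lipschitz}
There is $C_0\ge1$, depending only on $m$ and the first-layer knots, such that
for $B\ge1$ and $\theta,\theta'\in[-B,B]^T$,
\[
  \|f_\theta-f_{\theta'}\|_\infty\le L(2C_0TB)^L\|\theta-\theta'\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $C_0\ge1$ be a common Lipschitz constant of SiLU and the B-splines of all
layers. Each such function $\chi$ has $|\chi(0)|\le1$, so
$|\chi(u)|\le2C_0\max\{1,|u|\}$. Put $\Lambda=2C_0TB$ and
$\delta=\|\theta-\theta'\|_\infty$, and fix an input in $\Omega$. We claim that
after $\ell$ layers the node values of both networks are at most $\Lambda^\ell$
in modulus and differ by at most $\ell\Lambda^\ell\delta$. This holds for
$\ell=0$. A node in the next row is a sum of at most $T$ terms
$\theta_t\chi(u)$, with $u$ a value in the current row. Its modulus is thus at
most $TB\cdot2C_0\Lambda^\ell=\Lambda^{\ell+1}$, and the two networks differ
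there by at most
$T(BC_0\ell\Lambda^\ell\delta+2C_0\Lambda^\ell\delta)
\le(\ell+1)\Lambda^{\ell+1}\delta$.
\end{proof}

\section{Proofs on posterior concentration}

Write $v=\sigma^2$, $v_0=\sigma_0^2$,
$I=[\underline\sigma^2,\overline\sigma^2]$ and
$\err(g,v)=\|g-f_0\|_{L^2(P_X)}+|v-v_0|$. Let $t_n=n\epsilon_n^2$, so that
$t_n\asymp N_n\log n$ and $\log n\le t_n=o(n)$. Throughout, $n$ is large. We
call a sequence of events \emph{likely} if its probability under
$(f_0,\sigma_0)$ tends to one.

\subsection{A lemma for posterior concentration}

The hypotheses below are the usual prior mass and covering conditions. Imposing
them in the supremum norm at radius $1/n$ costs nothing for our priors and
allows a direct proof.

\begin{lemma}\label{lem:contraction}
Let $f_0\in\UB$ and assume (A3). Under the prior, let $g\in\UB$ and $v$ be
independent, with $v$ satisfying (B3). Suppose that:
\begin{enumerate}[label=(\alph*)]
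\item there are $g_n^\star\in\UB$ with
$\|g_n^\star-f_0\|_{L^2(P_X)}=o(\epsilon_n)$ and
$\Pi(\|g-g_n^\star\|_\infty\le1/n)\ge e^{-O(t_n)}$;
\item for each $A>0$ there are sets $\cG_n\subset\UB$ with $e^{O(t_n)}$ elements
such that $\Pi(\min_{g'\in\cG_n}\|g-g'\|_\infty>1/n)\le e^{-At_n}$.
\end{enumerate}
Then $\Pi(\err>M\epsilon_n\mid\cD_n)\to0$ in probability for some constant $M$.
\end{lemma}

\begin{proof}
Let $\varphi_v$ be the $N(0,v)$ density. The posterior is proportional to
$R\,d\Pi$, where
\[
  R(g,v)=\prod_{i=1}^n\frac{\varphi_v(Y_i-g(X_i))}{\varphi_{v_0}(Y_i-f_0(X_i))}.
\]
Call two pairs in $\UB\times I$ \emph{neighbors} if $\|g-g'\|_\infty\le1/n$ and
$|v-v'|\le1/n$. For $(u,v)\in[-1,1]\times I$, the partial derivatives of
$\log\varphi_v(y-u)$ in $u$ and $v$ are $O(1+y^2)$. By the law of large numbers
it is likely that $\sum_iY_i^2\le(2+\overline\sigma^2)n$. On this event, the
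values of $R$ at any two neighbors differ by at most a constant factor $C_1$.

\emph{Step 1: The denominator.}
With $\eta=g_n^\star-f_0$ we have
$2v_0\log R(g_n^\star,v_0)=\sum_i\{2\varepsilon_i\eta(X_i)-\eta(X_i)^2\}$. Hence
\[
  \E|\log R(g_n^\star,v_0)|
  \lesssim\sqrt n\,\|\eta\|_{L^2(P_X)}+n\|\eta\|_{L^2(P_X)}^2=o(t_n),
\]
and it is likely that $R(g_n^\star,v_0)\ge e^{-t_n}$. By (a) and (B3), the
neighbors of $(g_n^\star,v_0)$ have prior mass at least $e^{-O(t_n)}c_\sigma/n$.
So, for a constant $C_2>0$, it is likely that $\int R\,d\Pi\ge e^{-C_2t_n}$.

\emph{Step 2: A single likelihood ratio.}
For $u,u_0\in[-1,1]$ and $v\in I$, completing the square gives
\[
  \int\sqrt{\varphi_v(y-u)\varphi_{v_0}(y-u_0)}\,dy
  =\Bigl(1-\frac{(v-v_0)^2}{(v+v_0)^2}\Bigr)^{1/4}
  \exp\Bigl(-\frac{(u-u_0)^2}{4(v+v_0)}\Bigr).
\]
On this bounded range the right side is at most
$1-2c\{(u-u_0)^2+(v-v_0)^2\}$ for some $c>0$. Averaging over $P_X$ and using
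independence,
\begin{equation}\label{eq:affinity}
  \E\sqrt{R(g,v)}\le\bigl(1-c\err(g,v)^2\bigr)^n\le e^{-cn\err(g,v)^2}.
\end{equation}

\emph{Step 3: The numerator.}
Take $\cG_n$ from (b) with $A=C_2+2$. Let $\Gamma$ be the product of $\cG_n$
with a grid of mesh $1/n$ in $I$, so that $|\Gamma|\le e^{C_3t_n}$ for a
constant $C_3$. Let $W$ be the set of pairs with no neighbor in $\Gamma$. Since
$\E\int_WR\,d\Pi=\Pi(W)\le e^{-(C_2+2)t_n}$, it is likely that
$\int_WR\,d\Pi\le e^{-(C_2+1)t_n}$.

By \eqref{eq:affinity}, Markov's inequality and a union bound, the probability
that $R>e^{-(C_2+1)t_n}$ at some point of $\Gamma$ with $\err>M\epsilon_n/2$ is
at most
\[
  \exp\bigl\{\bigl(C_3+(C_2+1)/2-cM^2/4\bigr)t_n\bigr\}.
\]
Fix $M$ so large that this tends to zero. A pair outside $W$ with
$\err>M\epsilon_n$ has a neighbor in $\Gamma$ with
$\err>M\epsilon_n-2/n\ge M\epsilon_n/2$. It is therefore likely that
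$R\le C_1e^{-(C_2+1)t_n}$ at all such pairs. Together with Step~1, it is likely
that
\[
  \Pi(\err>M\epsilon_n\mid\cD_n)
  \le\frac{(1+C_1)e^{-(C_2+1)t_n}}{e^{-C_2t_n}}=(1+C_1)e^{-t_n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We check (a) and (b) of Lemma~\ref{lem:contraction} for $g=g_\theta$. Put
\[
  \overline B_n=n^{2/\alpha}(B_n^\star+1),\qquad
  \delta_n=\bigl\{nL(2C_0T_n\overline B_n)^L\bigr\}^{-1}.
\]
Each of $T_n$, $\overline B_n$ and $1/\delta_n$ is at most a fixed power of $n$,
and $S_n\log n\asymp t_n$. Clipping is $1$-Lipschitz, so by
Lemma~\ref{lem:lipschitz},
\begin{equation}\label{eq:close}
  \|\theta\|_\infty,\|\theta'\|_\infty\le\overline B_n,\quad
  \|\theta-\theta'\|_\infty\le\delta_n
  \quad\Longrightarrow\quad\|g_\theta-g_{\theta'}\|_\infty\le1/n .
\end{equation}

(a) Take $\theta^\star$ from Lemma~\ref{lem:approx} with $N=N_n$, and let
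$g_n^\star=g_{\theta^\star}$. By (A2) and $|f_0|\le1$, we have
$\|g_n^\star-f_0\|_{L^2(P_X)}\lesssim N_n^{-\ts}=o(\epsilon_n)$. Fix a set of
$S_n$ indices containing the support of $\theta^\star$. It is the active set
with probability at least $T_n^{-S_n}$. By (B1) and \eqref{eq:close},
\[
  \Pi(\|g_\theta-g_n^\star\|_\infty\le1/n)
  \ge\Pi(\|\theta-\theta^\star\|_\infty\le\delta_n)
  \ge(2\delta_nn^{-c_1}/T_n)^{S_n}=e^{-O(t_n)}.
\]

(b) Since $(\overline B_n/\tau_n)^\alpha\gtrsim n^2$, (B2) and a union bound
over the $T_n$ weights give $\Pi(\|\theta\|_\infty>\overline B_n)\le e^{-n}$.
This is eventually below $e^{-At_n}$ for every $A$. If
$\|\theta\|_\infty\le\overline B_n$ and $\|\theta\|_0\le S_n$, round each weight
toward zero to a multiple of $\delta_n$. By \eqref{eq:close}, this moves
$g_\theta$ by at most $1/n$. There are at most
$\{T_n(2\overline B_n/\delta_n+1)\}^{S_n}=e^{O(t_n)}$ rounded vectors, and we
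let $\cG_n$ consist of their clipped outputs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variants}}\label{app:variants}

\begin{proof}
We give the changes to Appendix~\ref{app:main}. In (b), $A$ is given and $A'$ is
a sufficiently large integer depending on $A$.

(i) We have $\rho_n\le n^{-c}\le1/2$. A given active set of size $S_n$ therefore
has probability at least $\rho_n^{S_n}e^{-2T_n\rho_n}=e^{-O(t_n)}$, which gives
(a). Moreover,
\[
  \Pi(\|\theta\|_0\ge A'S_n)\le\binom{T_n}{A'S_n}\rho_n^{A'S_n}
  \le(en^{-c})^{A'S_n}\le e^{-(A+1)t_n}.
\]
Rounding with $A'S_n$ in place of $S_n$ gives (b).

(ii) Conditioning on $N=N_n$ costs a factor $\Pi(N=N_n)\ge e^{-O(t_n)}$, which
gives (a). Moreover,
\[
  \Pi(N>A'N_n)\lesssim\sum_{N>A'N_n}N_n^{-\mu N}\lesssim e^{-(A+1)t_n}.
\]
For each $N\le A'N_n$, use the values of $\overline B_n$ and $\delta_n$ that
belong to the architecture of size $A'N_n$. Both \eqref{eq:close} and the tail
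bound $e^{-n}$ then hold for all these $N$. The union of the $A'N_n$ sets of
rounded networks has $e^{O(t_n)}$ elements, which gives (b).
\end{proof}

\end{document}
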